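\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\bar{\mathcal{X}}}
\newcommand{\N}{\mathbb{N}}

\title{A Counting Proof of No Free Lunch for\\ Hierarchical Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the no-free-lunch result of Yang, Li, Ben-David, and Srebro: for a fixed hypothesis class and complexity scale, some ordering of the domain makes exact identification slower than any prescribed rate. The original proof builds a chain of pairs of hypotheses with overlapping infinite agreement sets. Ours reveals the domain in blocks that each carry one bit about the target, and counts the bits. It uses only the finite pigeonhole principle. The same count shows that almost all targets can be delayed together, and that the ordering can be made computable when the class and the rate are given effectively.
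\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of \citet{vc71}, a basic tool of learning theory has been to count the labelings that a hypothesis class induces on a finite sample. In statistical learning, having few labelings is what makes generalization possible. When the goal is to identify the target exactly, as in the model of \citet{gold67}, it is an obstacle: a learner cannot name more targets than there are labelings for it to see.

\citet{ylbs26} use exact identification to model extrapolation. A hierarchy $\cX_1\subsetneq\cX_2\subsetneq\cdots$ of finite sets exhausts the instance space, and a learner that sees the labels on $\cX_n$ must get every other label right. The leading example is length generalization, where $\cX_n$ consists of the strings of length at most $n$. For that hierarchy, the required level can often be bounded by the complexity of the target. For instance, length $2s-2$ suffices for deterministic finite automata with $s$ states \citep{cml25}.

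The main result of \citet{ylbs26} is that no such bound survives a change of hierarchy. It has two forms. For any class with at least three members, some hierarchy delays identification beyond any given level (their Theorem~12). For any infinite class stratified by complexity, a single hierarchy delays identification beyond any given rate, at all large complexities simultaneously (their Corollary~13). The first form also yields the negative part of their characterization of four learning goals. In related work, \citet{msvy26} characterize when the number of examples needed for language identification can be bounded independently of their order.

The difficulty lies in the stratified form. The hierarchy must eventually separate every pair of hypotheses, and yet keep some pair of low complexity unseparated at every stage. The only earlier proof we know \citep[Appendix~D.2]{ylbs26} constructs these pairs one after another. Each pair must agree on the points already revealed, and also on infinitely many points where its predecessor agrees.

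We show that the pairs need not be constructed. For any finite class there are arbitrarily large sets on which each of its members is constant. Such a set uses up as many levels as we like and reveals only one bit. We list these sets one after another, with a single extra point after each, and observe that there are always more hypotheses than labelings. This proves both forms at full strength. Its first step alone gives the class-level form, whose original proof was already short.

\textbf{Organization.}~~
Section~\ref{sec:setup} recalls the model. Section~\ref{sec:nfl} gives the complete proof of the no-free-lunch result and compares it with the original. Section~\ref{sec:char} recovers the characterization of the four learning goals. Section~\ref{sec:ext} draws further consequences from the count.

\section{Hierarchical Domain Generalization}
\label{sec:setup}

The definitions in this section are those of \citet{ylbs26}.

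\subsection{Setup}

Unless stated otherwise, the instance space $\Omega$ is countably infinite. Targets come from a class $\cH\subseteq\{0,1\}^\Omega$. For $\cF\subseteq\cH$ and $X\subseteq\Omega$, let $\cF|_X:=\{f|_X:f\in\cF\}$ be the set of \emph{labelings} of $X$ by $\cF$.

\begin{definition}[Domain hierarchy]
A \emph{hierarchy} $\bX$ is a chain $\emptyset=\cX_0\subsetneq\cX_1\subsetneq\cdots$ of finite sets with union $\Omega$. It is \emph{point-by-point} if $|\cX_n|=n$ for all $n$.
\end{definition}

We specify a point-by-point hierarchy by listing $\Omega$ without repetition. Then $\cX_n$ consists of the first $n$ points of the list.

\begin{definition}[Learner and domain complexity]
A \emph{learner} $A$ is any map from labeled finite subsets of $\Omega$ to $\{0,1\}^\Omega$. The \emph{domain complexities} of $A$ on a target $f$, and of a class $\cF$, are
\begin{align*}
N_A^{\bX}(f)&:=\min\{i\geq1: A(f|_{\cX_n})=f\text{ for all }n\geq i\},\\
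N^{\bX}(\cF)&:=\min\{n\geq1:\text{no two distinct members of $\cF$ agree on }\cX_n\},
\end{align*}
where $\min\emptyset=\infty$.
\end{definition}

Thus, if two distinct members of $\cF$ agree on $\cX_n$, then $N^{\bX}(\cF)>n$. Every learner also has $N_A^{\bX}(f)>n$ for one of the two, because they give it the same input. More generally, a target $f$ identified by level $n$ equals $A(f|_{\cX_n})$, so
\begin{equation}
\label{eq:count}
\bigl|\{f\in\cF:N_A^{\bX}(f)\leq n\}\bigr|\;\leq\;\bigl|\cF|_{\cX_n}\bigr|.
\end{equation}
Conversely, a learner that returns a consistent member of $\cF$ identifies all of $\cF$ by level $N^{\bX}(\cF)$.

\subsection{Stratified Domain Complexity}

Infinite classes are measured one finite piece at a time.

\begin{definition}[Sublevel domain complexity]
A \emph{complexity scale} is a map $c:\cH\to\N$ for which every sublevel class $\cH_{\leq s}:=\{f\in\cH:c(f)\leq s\}$ is finite. The \emph{sublevel domain complexity} along $\bX$ is
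\[
N^{\bX}_{(\cH,c)}(s):=N^{\bX}(\cH_{\leq s}).
\]
\end{definition}

The sublevel classes are nested and cover $\cH$. Hence $|\cH_{\leq s}|\to\infty$ when $\cH$ is infinite.

\section{No Free Lunch by Counting}
\label{sec:nfl}

\paragraph{One-Bit Blocks.}
Call $Z\subseteq\Omega$ a \emph{block} for $\cF$ if every $f\in\cF$ is constant on $Z$. The constant may depend on $f$. Whatever its size, a block has at most two labelings by $\cF$.

\begin{lemma}[Blocks exist]
\label{lem:block}
If $\cF$ is finite, every infinite subset of $\Omega$ contains a block for $\cF$ of any given finite size $m$.
\end{lemma}

\begin{proof}
Among any $m2^{|\cF|}$ points $x$, some $m$ have the same vector $(f(x))_{f\in\cF}$.
\end{proof}

\paragraph{Class-Level and Complexity-Stratified Bounds.}
Part (a) below is Theorem~12 of \citet{ylbs26}. Part (b) is their Corollary~13, stated with an explicit $s_0$ and without the assumption $B(s)\to\infty$.

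\begin{theorem}[No free lunch]
\label{thm:nfl}
Let $\Omega$ be countably infinite and let $\cH\subseteq\{0,1\}^\Omega$ satisfy $|\cH|>2$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0.3ex]
\item For every $M\geq1$, there is a point-by-point hierarchy $\bX$ such that $N^{\bX}(\cH)>M$ and every learner $A$ has a target $h\in\cH$ with $N_A^{\bX}(h)>M$.
\item Suppose $\cH$ is infinite. Let $c$ be a complexity scale, and let $s_0$ be least with $|\cH_{\leq s_0}|>2$. For every nondecreasing $B:\N\to\N_{\geq1}$, there is a point-by-point hierarchy $\bX$ such that
\[
N^{\bX}_{(\cH,c)}(s)>B(s)\qquad\text{for all }s\geq s_0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take three hypotheses and start the list with a block of $M$ points for them. The block has at most two labelings, so two of the three agree on $\cX_M$.

(b) Fix an enumeration of $\Omega$. We build a list $Z_1,y_1,Z_2,y_2,\ldots$ in rounds. In round $k\geq1$, with $p_k$ points already listed, choose $s_k>s_{k-1}$ so large that
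\begin{equation}
\label{eq:choice}
|\cH_{\leq s_k}|>2^{p_k+3}.
\end{equation}
Append a block $Z_k$ for $\cH_{\leq s_k}$ consisting of $B(s_k)$ unlisted points (Lemma~\ref{lem:block}). Then append the first unlisted point $y_k$ of the enumeration. The points $y_k$ ensure that the list exhausts $\Omega$.

A member of $\cH_{\leq s_k}\subseteq\cH_{\leq s_{k+1}}$ is constant on $Z_k$ and constant on $Z_{k+1}$. Its labels up to the end of $Z_{k+1}$ are therefore determined by $p_k+3$ bits:
\begin{equation}
\label{eq:bits}
\underbrace{\text{first $p_k$ points}}_{p_k\text{ bits}},\qquad
\underbrace{Z_k}_{1\text{ bit}},\qquad
\underbrace{y_k}_{1\text{ bit}},\qquad
\underbrace{Z_{k+1}}_{1\text{ bit}}.
\end{equation}
By \eqref{eq:choice}, two distinct members of $\cH_{\leq s_k}$ agree up to the end of $Z_{k+1}$. This also holds for $k=0$, as in (a), because $Z_1$ is a block for $\cH_{\leq s_0}$. Given $s\geq s_0$, take $k\geq0$ with $s_k\leq s<s_{k+1}$. The pair just found lies in $\cH_{\leq s}$, so
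\[
N^{\bX}_{(\cH,c)}(s)>|Z_{k+1}|=B(s_{k+1})\geq B(s).\qedhere
\]
\end{proof}

\paragraph{Comparison with the Original Proof.}
The outer schedule comes from \citet[Appendix~D.2]{ylbs26}. They too pad the list according to $B$ at the next threshold, insert one enumerated point per round, and use monotonicity of $B$ between thresholds. What changes is the reason the padding does no harm.

In their proof, padding must preserve the agreement of two designated pairs, the current one and the next one. This calls for an extension claim, which applies the infinite pigeonhole principle first to hypotheses and then to points. An induction then carries a pair and its infinite agreement set from round to round. It must check that the revealed points stay inside that set, and that consecutive agreement sets have infinite intersection.

Here the extension claim, the designated pairs, the agreement sets, and the invariant are all absent. A round needs only the previous threshold and the set of points already used, and any block of the right size will do. The indistinguishable pairs appear after the list is built, from the single count \eqref{eq:bits}, and pairs for different $k$ need no relation to each other.

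\section{Exact Characterization of the Learning Goals}
\label{sec:char}

\citet{ylbs26} obtain four goals by placing different quantifiers before the statement $N_A^{\bX}(f)\leq N$, where $f\in\cH$ and $N$ is finite:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\textbf{A1}: & \exists A\;\forall f\;\forall\bX\;\exists N, &
\textbf{A2}: & \exists A\;\forall\bX\;\exists N\;\forall f,\\[0.5ex]
\textbf{A3}: & \exists A\;\forall f\;\exists N\;\forall\bX, &
\textbf{A4}: & \exists A\;\exists N\;\forall f\;\forall\bX.
\end{array}
\]
In this section $\Omega$ may also be finite. A hierarchy then grows strictly until it reaches $\Omega$ and stays there.

For completeness, we recover their Theorems~1, 5, and~8. The arguments for \textbf{A1} and \textbf{A2} are essentially theirs, and use identification by enumeration \citep{gold67}. The impossibility of \textbf{A3} needs no separate argument.

\begin{theorem}[Characterization]
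\label{thm:char}
\textup{\textbf{A1}} holds if and only if $\cH$ is countable. \textup{\textbf{A2}} holds if and only if $\cH$ is finite. If $|\cH|>2$, each of \textup{\textbf{A3}} and \textup{\textbf{A4}} holds if and only if $\Omega$ is finite.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} For countable $\cH$, output the first consistent hypothesis in a fixed enumeration. Every hierarchy eventually refutes the finitely many predecessors of the target, which gives \textbf{A1}. For finite $\cH$, the maximum over targets gives \textbf{A2}. For finite $\Omega$, the whole target is visible from level $|\Omega|$ on. This gives \textbf{A4}, which always implies \textbf{A3}.

\emph{Necessity.} Under \textbf{A1}, every target is an output of $A$, and $A$ has only countably many inputs. Under \textbf{A2}, applying \eqref{eq:count} to any one hierarchy gives $|\cH|\leq2^{|\cX_N|}$. Under \textbf{A3}, take three targets and let $M$ be the largest of their three bounds. If $\Omega$ were infinite, Theorem~\ref{thm:nfl}(a) for this three-element class would contradict the choice of $M$.
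\end{proof}

\section{Extended Discussions}
\label{sec:ext}

The count has three further consequences, concerning the number of delayed targets, computability, and larger label sets. None of them is needed for the results above.

\subsection{Delaying Almost All Targets}

Theorem~\ref{thm:nfl} guarantees one delayed target in each large sublevel class. Making each block constant for a larger sublevel class bounds the number of targets that are \emph{not} delayed.

\begin{proposition}[Arbitrarily few labelings]
\label{prop:few}
Let $c$ be a complexity scale on $\cH$ and let $B:\N\to\N_{\geq1}$ be nondecreasing. Let $\varphi:\N\to\N_{\geq2}$ be nondecreasing and unbounded. There is a point-by-point hierarchy along which, for every $s$, the class $\cH_{\leq s}$ induces at most $\varphi(s)$ labelings of $\cX_{B(s)}$. Hence every learner identifies at most $\varphi(s)$ members of $\cH_{\leq s}$ by level $B(s)$.
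\end{proposition}

Thus, for infinite $\cH$, the choice $\varphi(s)=\max\{2,\lceil|\cH_{\leq s}|^{1/2}\rceil\}$ makes the fraction of targets identified on time tend to zero. The bound $\varphi$ may grow as slowly as we wish. It cannot be bounded when $\cH$ is infinite and $B$ is unbounded, since any finitely many hypotheses eventually lie in $\cH_{\leq s}$ and are separated on $\cX_{B(s)}$.

\subsection{Computable Hierarchies}

The original construction selects pairs whose agreement sets are infinite, and does not supply a procedure for finding them. Both choices in our construction can be made by finite search.

\begin{proposition}[Computable no free lunch]
\label{prop:computable}
In Theorem~\ref{thm:nfl}(b), let $\Omega=\N$ and let $B$ be computable. Suppose that from $s$ one can compute a finite list of always-halting programs whose functions are exactly the members of $\cH_{\leq s}$, with repetitions allowed. Then the hierarchy can be chosen so that the finite set $\cX_n$ is computable from $n$.
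\end{proposition}

No test for equivalence of programs is assumed. After numbering the binary strings, the proposition applies to deterministic finite automata, measured by their number of states. Their bound is linear along the length hierarchy, yet it can be pushed above any prescribed computable rate by a computable ordering of the same strings.

\subsection{Finite Label Sets}

With $q\geq2$ labels, a block has at most $q$ labelings. The proofs of Lemma~\ref{lem:block} and Theorem~\ref{thm:nfl} carry over with $m2^{|\cF|}$ replaced by $mq^{|\cF|}$, with $2^{p_k+3}$ replaced by $q^{p_k+3}$, and with $q+1$ hypotheses in place of three. The size conditions become $|\cH|>q$ and $|\cH_{\leq s_0}|>q$. This threshold is sharp, because any single point separates the $q$ constant functions.

\section{Conclusion}

We proved the no-free-lunch result for hierarchical domain generalization by comparing the number of hypotheses with the number of labelings. A hierarchy can spend arbitrarily many levels on one bit of information about a finite class. Doing so once gives the class-level bound, and doing so repeatedly gives every prescribed rate.

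\appendix

\section{Proofs for the Extended Discussions}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:few}}]
Fix all the numbers first. Set $p_1=0$. For $k=1,2,\ldots$, choose $s_k$ larger than all previously chosen thresholds with $\varphi(s_k)\geq2^{p_k+3}$, and set $p_{k+1}=p_k+B(s_k)+1$. Now build the list $Z_1,y_1,Z_2,y_2,\ldots$ as in Theorem~\ref{thm:nfl}(b), except that the $B(s_k)$ points of $Z_k$ form a block for $\cH_{\leq s_{k+1}}$. Exactly $p_k$ points precede $Z_k$.

If $s<s_1$, then $\cX_{B(s)}\subseteq Z_1$, which has at most $2\leq\varphi(s)$ labelings by $\cH_{\leq s}$. If $s_k\leq s<s_{k+1}$, then both $Z_k$ and $Z_{k+1}$ are blocks for $\cH_{\leq s}$. Since $B(s)\leq|Z_{k+1}|$, the set $\cX_{B(s)}$ lies within the initial segment displayed in \eqref{eq:bits}. It therefore has at most $2^{p_k+3}\leq\varphi(s_k)\leq\varphi(s)$ labelings by $\cH_{\leq s}$. The claim about learners follows from \eqref{eq:count}.
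\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:computable}}]
Store the integer $s_0$ in the algorithm, and carry out round $k$ of the construction as follows. For $t=s_{k-1}+1,s_{k-1}+2,\ldots$, run the programs for $\cH_{\leq t}$ on all points $x\leq t$ and count the distinct labelings. Let $s_k$ be the first $t$ for which the count exceeds $2^{p_k+3}$. Then \eqref{eq:choice} holds. The search stops because $\cH$ is infinite: any fixed $2^{p_k+3}+1$ hypotheses belong to $\cH_{\leq t}$, and differ pairwise on $\{x:x\leq t\}$, once $t$ is large.

Next, run the programs for $\cH_{\leq s_k}$ on successive unlisted points until $B(s_k)$ points have produced the same vector of outputs. This search stops by Lemma~\ref{lem:block}, and these points form $Z_k$. Finally, let $y_k$ be the least unlisted number. Every round terminates and lengthens the list, so its first $n$ points are computable from $n$.
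\end{proof}

\section{Limitations and Scope}

The results in Theorems~\ref{thm:nfl} and~\ref{thm:char} are due to \citet{ylbs26}, and no result of that paper is used as a step in our proofs. The substantial simplification is in Theorem~\ref{thm:nfl}(b). The class-level bound and the characterization already had short proofs, which we only streamline. As in their setting, learners are deterministic and labels are noiseless. Proposition~\ref{prop:computable} gives no bound on running time, and the hierarchies we construct are adversarial, so they imply no lower bound for a particular natural hierarchy.

\end{document}
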